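# Local Averaging of Conditional Distribution Functions on Low-Dimensional Supports: The Exact Second-Order Exponent, Attained by Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate the conditional cumulative distribution function (CCDF) of $Y\in\mathbb R^q$ given $X\in[0,1]^d$, $d\ge2$, from independent observations. The law of $X$ is arbitrary, except that its support can be covered by $A\rho^{-\alpha}$ balls of each radius $\rho\le1$, where $A$ is a sufficiently large constant. We consider all averages of the observations whose nonnegative weights either ignore the responses or agree at equal covariate values. For CCDFs with two bounded derivatives in $x$ and $\alpha<d-1$, we prove that their minimax mean squared error has exact order $n^{-2/(2+\kappa(d-1))}$. Here $\kappa$ is an explicit piecewise linear function, and $\kappa(d-1)=\alpha(1-2^{-(d-1)/\alpha})$ when $\alpha$ is an integer dividing $d-1$. Consequently, such averages attain the unrestricted minimax exponent $4/(4+\alpha)$ if and only if $\alpha\ge d-1$. For integer $\alpha$ we also find the exact exponent for every smoothness in $(1,2)$. The upper bounds are attained by a stochastic approximation algorithm that uses no bandwidth and does not know $\alpha$. The proof rests on a sharp packing inequality for points in convex position over a set with given covering numbers.

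**Keywords** conditional cumulative distribution function, stochastic approximation algorithm, probability weights, intrinsic dimension, convex position

**AMS 2010 subject classifications** 62G08, 62G20, 62L20, 52A27.

## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a random vector $(X,Y)\in[0,1]^d\times\mathbb R^q$. The object to be estimated is the CCDF
$$\pi(y|x):=\mathbb P[Y\le y\,|\,X=x],$$
where the inequality is coordinatewise. To compute conditional probabilities, prediction regions or simulated responses, one wants an estimator that is itself a distribution function. The usual way to ensure this is to average the indicators $\mathbb 1_{\{Y_k\le y\}}$ with probability weights, in the sense of Stone [24]. The Nadaraya–Watson and nearest neighbour estimators have this form. Hall, Wolff and Yao [10] designed their reweighted estimator to keep this form while reproducing the bias of local linear smoothing.

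For data streams, Slama, Slaoui and Fathallah [23] built a recursive kernel estimator of the CCDF by stochastic approximation, in the tradition of [20, 17]. They obtained the rate $n^{-4/(4+d)}$ from second-order smoothness of the CCDF and of a density of $X$. Several of their examples use covariates with no Lebesgue density, a situation also studied for kernel regression in [22]. When the support of $X$ has dimension $\alpha<d$, one hopes that $\alpha$ replaces $d$ in the rate.

For smoothness $s\le1$, local averages do adapt to the intrinsic dimension [14, 13]; see [19] for distributional regression in this smoothness range. For $s>1$, other methods reach the rate $n^{-2s/(2s+\alpha)}$, in some cases up to logarithms. This is known on smooth manifolds [4] and under covering conditions [18, 11], and conditional laws on manifolds are treated in [25]. The results we know for local averages with $s>1$ concern particular rules. For example, under the uniform design on a cube, kernel and nearest neighbour estimators are optimal up to $s=3/2$ and no further [9, 2].

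This paper determines what the whole class of local averages (Definition 1) can achieve. Let $\kappa$ be the continuous function, affine between consecutive integers, such that
$$\kappa(u)=u\quad(u\le0),\qquad 2\kappa(j)=\alpha+\kappa(j-\alpha)\quad(j=0,1,2,\dots).\tag{1}$$
For $1<s\le2$, put
$$D:=\alpha+(s-1)\max\{\kappa(d-1-\alpha),0\}.\tag{2}$$
Under the covering and smoothness assumptions of section 2, we prove the following.

- A recursive local average has risk $O(n^{-2s/(2s+D)})$, with an additional logarithm if $\alpha=d-1$.
- No local average has a better worst-case exponent if $s=2$, or $\alpha$ is an integer, or $\alpha\ge d-1$.

In the first two cases, local averaging therefore loses a power of $n$ exactly when the codimension exceeds one. Suppose, for instance, that $s=2$ and that $X$ lies on an arbitrary Lipschitz curve. The unrestricted rate is $n^{-4/5}$ in every ambient dimension. The best exponent for local averages is $4/5$ in the plane, $8/11$ in $\mathbb R^3$ and $16/23$ in $\mathbb R^4$. As $d\to\infty$ it tends to $2/3$, the exponent for one derivative.

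The reason is that an average cannot extrapolate beyond a convex hull. In $\mathbb R^3$, place $\delta^{-1/2}$ points on a parabola and replace each by $\delta^{-1/4}$ points on a transverse arc of size $\delta^{1/2}$. A curve of bounded length visits all $\delta^{-3/4}$ points, yet each lies at distance of order $\delta$ from the convex hull of the others. The main work is to show that no configuration beats nested ones of this kind. This is Theorem 1, whose full-dimensional case has the exponent of the classical polytope approximation theorem [6, 5].

Section 2 defines the estimators and states the assumptions. Section 3 proves the packing inequality and the rate of the recursive estimator. Section 4 gives the lower bound. Section 5 makes the comparison with unrestricted estimators, and section 6 concludes.

## 2. Preliminaries

Throughout, $d\ge2$, $q\ge1$, $0<\alpha\le d$ and $1<s\le2$. We use the following notation.

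* $P$ is the law of $(X,Y)$, $\mu$ is the law of $X$, and $S\subset[0,1]^d$ is the support of $\mu$.
* $\chi_k(y):=\mathbb 1_{\{Y_k\le y\}}$ and $u_+:=\max(u,0)$.
* $|\cdot|$ is the Euclidean norm and $B$ is its closed unit ball.
* $N(T,\rho)$ is the least number of closed balls of radius $\rho$ covering $T$.
* $c$ and $C$ are positive constants depending at most on $d,q,s,\alpha$ and the constants $A,L$ below.

**Definition 1**
A *local average* is an estimator $\widehat\pi(y|x)=\sum_{k=1}^nw_k(x)\chi_k(y)$ with $w_k(x)\ge0$ and $\sum_kw_k(x)=1$, of one of two types:

(a) the weights depend only on $x$, on $X_1,\dots,X_n$ and on a random element independent of the sample;

(b) the weights depend arbitrarily on $x$ and on the whole sample, but $w_k(x)=w_l(x)$ whenever $X_k=X_l$.

Type (a) contains the estimator of [23] with a nonnegative kernel and deterministic bandwidths and stepsizes. It also contains nearest neighbour rules and all weights learned on a separate sample. Type (b) contains the Nadaraya–Watson estimator with a nonnegative kernel and any data-driven bandwidth or metric. In the kernel examples we use uniform weights when the denominator vanishes.

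We consider two risks:
$$MWISE[\widehat\pi]:=\mathbb E\int\big(\widehat\pi(y|x)-\pi(y|x)\big)^2P(dx,dy),$$
$$R[\widehat\pi]:=\mathbb E\int\sup_y\big|\widehat\pi(y|x)-\pi(y|x)\big|^2\mu(dx).$$
The first is the criterion of [23] without the squared density of $X$, which need not exist here. Since $MWISE\le R$, we prove upper bounds for $R$ and lower bounds for $MWISE$.

To define the recursive estimator, fix $x\in[0,1]^d$ and set
$$\Phi_k:=\big(X_k-x,\ |X_k-x|^s\big)\in\mathbb R^{d+1},\qquad\Lambda:=d^2+d+2.$$
Start from $\pi_1(y|x)=\chi_1(y)$, $b_1=\Phi_1$ and $U_1=1$, and write $V_n:=|b_n|^2+U_n$. For $n\ge2$, let
$$\begin{aligned}\gamma_n&=\Lambda^{-1}\big(V_{n-1}-\langle b_{n-1},\Phi_n\rangle\big)_+,\\ \pi_n(y|x)&=(1-\gamma_n)\pi_{n-1}(y|x)+\gamma_n\chi_n(y),\\ b_n&=(1-\gamma_n)b_{n-1}+\gamma_n\Phi_n,\\ U_n&=(1-\gamma_n)^2U_{n-1}+\gamma_n^2.\end{aligned}\tag{3}$$
At a given $x$, the stepsizes require $d+2$ stored numbers and are the same for all $y$.

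Choosing weights by minimizing a risk bound goes back to [21], and a recursive version with a different criterion appears in [3]. The step in (3) is a damped form of Gilbert's minimum norm iteration [8], with the direction supplied by the new observation. For $s=2$ it acts as an Epanechnikov kernel with a moving centre, which recalls [15].

The exponent will come from the next lemma. Put $t_j:=\kappa(j)-\kappa(j-1)$, so that $t_j=1$ for $j\le0$.

**Lemma 1**
Relation (1) defines a unique function $\kappa$. It is increasing and concave, and $0<t_j\le1/2$ for $j\ge1$. Moreover, for every integer $\nu\ge1$:

1. For all $m\in[0,1]$,
$$\sum_{l=1}^\nu\min\{t_l,(2t_l-m)_+\}\le\alpha(1-m).\tag{4}$$
2. For all $u_1,\dots,u_\nu\ge0$, there is $m\in\{t_0,\dots,t_\nu\}$ such that
$$\alpha(1-m)+\sum_{l=1}^\nu\min\{u_l,(m-u_l)_+\}\le\kappa(\nu).\tag{5}$$

*Proof*
Write $\alpha=a+f$, with $a$ an integer and $0\le f<1$. Relation (1) holds automatically at $j=0$. It is therefore equivalent to
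$$2t_j=(1-f)t_{j-a}+ft_{j-a-1},\qquad j\ge1.$$
For $a\ge1$ this determines $t_j$ from earlier terms. For $a=0$ it reads $t_j=ft_{j-1}/(1+f)$. In both cases, induction gives $0<t_j\le\min(t_{j-1},1/2)$.

For (4), let $j$ be the number of $l\in\{1,\dots,\nu\}$ with $2t_l>m$. The left side equals $\kappa(j)-\sum_{l=1}^j(m-t_l)_+$. Since $\kappa'=1\ge m$ on the negative half-line,
$$\sum_{l=1}^j(m-t_l)_+\ge\int_{j-\alpha}^j(m-\kappa'(u))\,du=\alpha m-\kappa(j)+\kappa(j-\alpha).$$
Now (1) gives (4).

For (5), assume $u_1\ge\dots\ge u_\nu$, and set $e_i:=u_1+\dots+u_i-\kappa(i)$ for $0\le i\le\nu$. Choose $j$ maximizing $e_j$, and take $m=t_{\lceil j-\alpha\rceil}$. This is a supergradient of $\kappa$ at $j-\alpha$. Bound the minimum in (5) by $(m-u_l)_+$ for $l\le j$, and by $u_l$ for $l>j$. For some $i\in\{0,\dots,j\}$, the left side of (5) is then at most
$$\alpha+m(j-\alpha-i)-\sum_{i<l\le j}u_l+\sum_{l>j}u_l.$$
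By concavity and (1),
$$m(j-\alpha-i)\le\kappa(j-\alpha)-\kappa(i)=2\kappa(j)-\alpha-\kappa(i).$$
The previous expression is thus at most $\kappa(\nu)+e_i+e_\nu-2e_j\le\kappa(\nu)$. □

**Assumptions:**

$(A_1)$ $N(S,\rho)\le A\rho^{-\alpha}$ for all $\rho\in(0,1]$.

$(A_2)$ For every $y$, the function $\pi(y|\cdot)$ is differentiable on $[0,1]^d$, and for all $x,z\in[0,1]^d$,
$$|\nabla\pi(y|x)|\le L,\qquad\big|\pi(y|z)-\pi(y|x)-\langle\nabla\pi(y|x),z-x\rangle\big|\le L|z-x|^s.$$

We denote by $\mathcal P$ the class of laws satisfying both assumptions. In the lower bounds, $L>0$ is arbitrary and $A\ge A_0(d)$, a constant depending only on $d$.

**Discussion of the assumptions:**
Assumption $(A_1)$ is the usual box dimension condition, and it does not restrict how $\mu$ is spread over $S$. For integer $\alpha$ it holds whenever $X$ is a Lipschitz function of $\alpha$ bounded latent variables. Assumption $(A_2)$ holds with $s=2$ when the first two derivatives in $x$ are uniformly bounded. No regularity in $y$ is required.

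Finally, we recall a standard inequality. For independent random vectors $Y_k\in\mathbb R^q$, not necessarily identically distributed, and fixed real numbers $w_k$,
$$\mathbb E\sup_y\Big|\sum_kw_k\big(\chi_k(y)-\mathbb E\chi_k(y)\big)\Big|^2\le C_q\sum_kw_k^2.\tag{6}$$
It follows from symmetrization, the sub-Gaussian entropy bound and the uniform entropy bound for the Vapnik–Chervonenkis class of orthants [27, sections 2.2, 2.3, 2.6]. The last bound is applied to the probability measure with masses proportional to $w_k^2$ at the points $Y_k$.

## 3. Main results

We first reduce the risk of $\pi_n$ to a geometric quantity. For $\delta>0$, define
$$G_\delta(x,v):=\{z:\ \delta+\langle v,z-x\rangle\ge|z-x|^s\},\qquad\psi_\delta(x):=\inf_{v\in B}\mu\big(G_\delta(x,v)\big).$$

### 3.1. Bias and variance of $\pi_n$

**Proposition 1**
The estimator $\pi_n$ is a local average of type (a), and $0<V_n\le V_{n-1}\le\Lambda$. Under $(A_2)$,
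$$\mathbb E\Big[\sup_y|\pi_n(y|x)-\pi(y|x)|^2\,\Big|\,X_1,\dots,X_n\Big]\le CV_n.\tag{7}$$
Moreover, for $0<\delta\le\sqrt\Lambda$,
$$\psi_\delta(x)\,\mathbb P[V_n>4\delta^2]\le\frac{2\Lambda}{n\delta^2}.\tag{8}$$

*Proof*
Suppose inductively that $\pi_{n-1}$ has probability weights $w_k$, with $b_{n-1}=\sum w_k\Phi_k$ and $U_{n-1}=\sum w_k^2\le1$. Both $|b_{n-1}|^2$ and $|b_{n-1}-\Phi_n|^2$ are at most $d+d^2$. Hence
$$\Lambda\gamma_n\le U_{n-1}+|b_{n-1}|\,|b_{n-1}-\Phi_n|\le\Lambda,$$
and the same representation holds at time $n$. Expanding the squares gives
$$\begin{aligned}V_n&=V_{n-1}-2\gamma_n\big(V_{n-1}-\langle b_{n-1},\Phi_n\rangle\big)+\gamma_n^2\big(|\Phi_n-b_{n-1}|^2+U_{n-1}+1\big)\\&\le V_{n-1}-\Lambda\gamma_n^2.\end{aligned}\tag{9}$$
Also $V_1\le\Lambda$ and $V_n\ge U_n\ge1/n$.

Write $b_n=(b_n',b_n'')\in\mathbb R^d\times[0,\infty)$. By $(A_2)$, the conditional bias is at most $L|b_n'|+Lb_n''$, uniformly in $y$. Together with (6), this proves (7).

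For (8), call step $k$ *good* if $V_{k-1}>4\delta^2$ and $\Lambda\gamma_k\ge V_{k-1}/2$. By (9), a good step increases $1/V$ by at least $1/(4\Lambda)$, starting from a value below $1/(4\delta^2)$. There are therefore at most $1+\Lambda/\delta^2\le2\Lambda/\delta^2$ good steps.

Suppose that $V:=V_{k-1}>4\delta^2$, and let $v=-b_{k-1}'/\sqrt V\in B$. If $X_k\in G_\delta(x,v)$, then $b_{k-1}''\le\sqrt V$ yields
$$V-\langle b_{k-1},\Phi_k\rangle\ge V+\sqrt V\big(\langle v,X_k-x\rangle-|X_k-x|^s\big)\ge V-\delta\sqrt V\ge V/2.$$
So step $k$ is good with probability at least $\psi_\delta(x)\mathbb P[V_{k-1}>4\delta^2]$. Summing over $k=2,\dots,n+1$ and using the monotonicity of $V_k$ gives (8). □

### 3.2. A packing inequality for points in convex position

**Definition 2**
A set $\Xi=\{\xi_1,\dots,\xi_M\}\subset\mathbb R^\nu$ is *$\tau$-convex* if there are heights $f_i\in\mathbb R$ and slopes $p_i\in B$ such that
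$$f_j-f_i-\langle p_i,\xi_j-\xi_i\rangle\ge\tau\qquad\text{for all }i\ne j.$$

**Theorem 1**
Let $\nu\ge1$ and $0<\tau<1$, and put $\sigma_j:=\tau^{1-t_j}$. Every $\tau$-convex set $\Xi\subset\mathbb R^\nu$ satisfies
$$\#\Xi\le C_\nu\,\tau^{-\kappa(\nu)}\sum_{j=0}^\nu\sigma_j^\alpha N(\Xi,\sigma_j).\tag{10}$$
In particular, if $N(\Xi,\rho)\le A\rho^{-\alpha}$ for $\rho\le1$, then $\#\Xi\le C_\nu'A\tau^{-\kappa(\nu)}$.

The proof combines two known devices. One is the polarity between a cap and its set of supporting slopes, used for polytope approximation in [1]. The other is the map $(z,p)\mapsto z+\sigma p$ of Minty [16], which also underlies [6]. Here it is applied at several scales $\sigma$.

*Proof*
*Step 1: an ellipsoid of slopes.* The set
$$K_i:=\{p\in p_i+B:\ \langle p,\xi_l-\xi_i\rangle\le f_l-f_i\text{ for all }l\}$$
is a convex body with $p_i$ in its interior. By John's theorem [12], there are a point $c_i$ and an ellipsoid $E_i$ centred at $0$ such that
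$$c_i+E_i\subset K_i\subset c_i+\nu E_i.$$
The semi-axes $\theta_{i1},\dots,\theta_{i\nu}$ of $E_i$ lie in $(0,1]$. Put $\bar p_i:=(p_i+c_i)/2$ and $Q_i:=K_i-\bar p_i$, so that $|\bar p_i|\le3/2$. Convexity of $K_i$ and the relation $p_i-c_i\in\nu E_i$ give
$$\tfrac12E_i\subset Q_i\subset2\nu E_i.\tag{11}$$
Let $\Delta_{il}:=f_l-f_i-\langle\bar p_i,\xi_l-\xi_i\rangle$. Then $\Delta_{ii}=0$, and $\Delta_{il}\ge\tau/2$ for $l\ne i$.

Take $p\in\bar p_i+\frac14E_i$. By (11), both vectors $\pm2(p-\bar p_i)$ belong to $Q_i$. Therefore $|p|\le2$, and
$$g_l:=f_l-f_i-\langle p,\xi_l-\xi_i\rangle\in\big[\tfrac12\Delta_{il},\tfrac32\Delta_{il}\big]\quad\text{for all }l.\tag{12}$$

*Step 2: a polar ellipsoid of positions.* The set $Q_i$ contains every $w\in\frac12B$ such that $\langle w,\xi_l-\xi_i\rangle\le\Delta_{il}$ for all $l$. Taking polars and using (11), we obtain
$$\frac1{2\nu}E_i^\circ\subset Q_i^\circ\subset\operatorname{conv}\Big(2B\cup\Big\{\frac{\xi_l-\xi_i}{\Delta_{il}}:l\ne i\Big\}\Big).$$
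Let $\varepsilon=1/50$. It follows that every $z\in\xi_i+\frac{\varepsilon\tau}{2\nu}E_i^\circ$ can be written as
$$z=\sum_la_l\xi_l+e,\qquad a_i\ge1-2\varepsilon,\quad\sum_la_l\Delta_{il}\le\varepsilon\tau,\quad|e|\le2\varepsilon\tau,\tag{13}$$
with $(a_l)$ a probability vector. Indeed, if $\lambda_l$ is the coefficient of $(\xi_l-\xi_i)/\Delta_{il}$ in the convex combination, take $a_l=\varepsilon\tau\lambda_l/\Delta_{il}$ for $l\ne i$.

*Step 3: strict monotonicity.* Let $(z,p)$ be as above for the index $i$. Let $(z',p')$ be such a pair for an index $j\ne i$, with associated $a_l',g_l',e'$. From (12) and (13),
$$\sum_l(a_l'-a_l)g_l\ge(1-2\varepsilon)\frac\tau4-\frac32\varepsilon\tau=\Big(\frac14-2\varepsilon\Big)\tau.$$
The same bound holds for $\sum_l(a_l-a_l')g_l'$. The difference $g_l-g_l'$ equals $\langle p'-p,\xi_l\rangle$ plus a term independent of $l$. Adding the two bounds, we get
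$$\langle p'-p,z'-z\rangle\ge\Big(\frac12-4\varepsilon\Big)\tau-|p'-p|\,|e'-e|\ge\Big(\frac12-20\varepsilon\Big)\tau>0.$$
Thus $z+\sigma p\ne z'+\sigma p'$ for every $\sigma>0$. For each $\sigma$, the convex sets
$$\xi_i+\sigma\bar p_i+\frac{\tau}{100\nu}E_i^\circ+\frac\sigma4E_i,\qquad i=1,\dots,M,$$
are therefore pairwise disjoint.

*Step 4: volumes.* The ellipsoids $E_i$ and $E_i^\circ$ have the same principal directions and reciprocal semi-axes. So the $i$th set contains a cross-polytope centred at $\xi_i+\sigma\bar p_i$ with semi-axes
$$\frac\sigma{100\nu}\min\Big\{1,\max\Big(\theta_{il},\frac\tau{\sigma\theta_{il}}\Big)\Big\},\qquad l=1,\dots,\nu.$$
This cross-polytope lies within distance $2\sigma$ of $\xi_i$. Hence all of them are covered by $N(\Xi,\sigma)$ balls of radius $3\sigma$, and
$$\sum_{i=1}^M\prod_{l=1}^\nu\min\Big\{1,\max\Big(\theta_{il},\frac\tau{\sigma\theta_{il}}\Big)\Big\}\le C_\nu N(\Xi,\sigma).\tag{14}$$
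Fix $i$ and write $\theta_{il}=\tau^{u_l}$. For $\sigma=\tau^{1-m}$, the $i$th product multiplied by $\sigma^\alpha$ equals $\tau^F$, where $F$ is the left side of (5). By Lemma 1, this is at least $\tau^{\kappa(\nu)}$ for one of the scales $\sigma_0,\dots,\sigma_\nu$. Multiplying (14) by $\sigma^\alpha$ and summing over these scales gives (10). □

### 3.3. Exposed points of the support

Call $x_1,\dots,x_M\in S$ a *$\delta$-exposed family* if there are $v_i\in B$ such that $x_j\notin G_\delta(x_i,v_i)$ for all $j\ne i$. Let $M(\delta)$ be the largest size of such a family. It is nonincreasing in $\delta$.

**Proposition 2**
For all $\delta,\eta>0$,
$$\mu\{\psi_\delta<\eta\}\le4\eta M(\delta).\tag{15}$$
Under $(A_1)$, for $0<\delta\le1$,
$$M(\delta)\le\begin{cases}C\delta^{-D/s}&\text{if }\alpha\ne d-1,\\ C\delta^{-D/s}\log(2/\delta)&\text{if }\alpha=d-1.\end{cases}\tag{16}$$

*Proof*
The map $(x,v)\mapsto\mu(G_\delta(x,v))$ is upper semicontinuous. The infimum defining $\psi_\delta$ can therefore be taken over a countable dense subset of $B$. On the set $\{\psi_\delta<\eta\}$, choose a Borel function $v(x)$ with $\mu(G_\delta(x,v(x)))<\eta$.

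Draw $m=\lceil1/(2\eta)\rceil$ independent points from $\mu$. Keep a point $x$ if $\psi_\delta(x)<\eta$ and $G_\delta(x,v(x))$ contains none of the other draws. The kept points form a $\delta$-exposed family. Their expected number is at least
$$m\,\big(1-(m-1)\eta\big)\,\mu\{\psi_\delta<\eta\}\ge\frac{\mu\{\psi_\delta<\eta\}}{4\eta},$$
which proves (15).

For (16), take a $\delta$-exposed family and put $h=(\delta/2)^{1/s}$ and $v_i'=h^{2-s}v_i$. Since $u^s\le h^s+h^{s-2}u^2$ for all $u\ge0$,
$$h^2+\langle v_i',x_j-x_i\rangle\le|x_j-x_i|^2\quad(i\ne j),\qquad|v_i'|\le h^{2-s}.\tag{17}$$
The points with $|v_i'|\le h$ are more than $h/2$ apart, so there are at most $Ch^{-\alpha}$ of them.

Group the other points according to three data:

- the value $r\in\{2h,4h,8h,\dots\}$ with $r/2<|v_i'|\le r$, which satisfies $r\le2h^{2-s}\le2$;
- the position and sign of a coordinate of $v_i'$ of largest absolute value;
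- the cube $Q$ containing $x_i$, in a grid of side $r/(4\sqrt d)$.

Consider one group. After permuting, reflecting and translating the coordinates, we can write
$$x_i=r(\xi_i,\zeta_i),\qquad v_i'=r(a_i,-\beta_i),$$
where $\xi_i,a_i\in\mathbb R^{d-1}$, $(\xi_i,\zeta_i)\in[0,1/(4\sqrt d)]^d$, $|a_i|\le1$ and $1/(2\sqrt d)\le\beta_i\le1$. With $\tau=h^2/r^2$, inequality (17) becomes
$$\tau+\langle a_i,\xi_j-\xi_i\rangle-\beta_i(\zeta_j-\zeta_i)\le|\xi_j-\xi_i|^2+(\zeta_j-\zeta_i)^2.\tag{18}$$
Order a pair so that $\zeta_j\le\zeta_i$. Since $|\zeta_j-\zeta_i|\le\beta_i/2$ and $|\xi_j-\xi_i|\le1$, inequality (18) gives $\frac12\beta_i|\zeta_j-\zeta_i|\le2|\xi_j-\xi_i|$. Hence $|\zeta_j-\zeta_i|\le8\sqrt d\,|\xi_j-\xi_i|$ for every pair, and the right side of (18) is at most $65d\,|\xi_j-\xi_i|^2$.

Set
$$K=130d^{3/2},\qquad f_i=\zeta_i+K|\xi_i|^2,\qquad p_i=a_i/\beta_i+2K\xi_i.$$
Dividing (18) by $\beta_i$ gives $f_j-f_i-\langle p_i,\xi_j-\xi_i\rangle\ge\tau$. Also $|p_i|\le K$. The points $\xi_i$ are therefore distinct and form a $(\tau/K)$-convex set in $\mathbb R^{d-1}$. By Theorem 1, the group has at most
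$$C\tau^{-\kappa(d-1)}\sum_{j=0}^{d-1}\sigma_j^\alpha N(S\cap Q,r\sigma_j)$$
points, where the scales $\sigma_j\le1$ do not depend on $Q$.

A ball of radius at most $r$ meets a bounded number of the cubes. Thus
$$\sum_QN(S\cap Q,r\sigma_j)\le CN(S,r\sigma_j)\le C(r\sigma_j)^{-\alpha}.$$
Using (1), the number of points with a given $r$ is at most
$$Cr^{-\alpha}(r/h)^{2\kappa(d-1)}=Ch^{-\alpha}(r/h)^{\kappa(d-1-\alpha)}.$$
It remains to sum over the dyadic values $2\le r/h\le2h^{1-s}$. The exponent $\kappa(d-1-\alpha)$ has the sign of $d-1-\alpha$. The sum is at most $Ch^{-D}$ when this exponent is nonzero, and at most $Ch^{-D}\log(2/h)$ when it vanishes. □

### 3.4. Convergence rate of $\pi_n$

**Theorem 2**
For all $n\ge2$, the estimator (3) satisfies
$$\sup_{\mathcal P}R[\pi_n]\le\begin{cases}Cn^{-2s/(2s+D)}&\text{if }\alpha\ne d-1,\\ C(n/\log n)^{-2s/(2s+D)}&\text{if }\alpha=d-1.\end{cases}$$

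*Proof*
Let $\alpha\ne d-1$ and $\delta_n=n^{-s/(2s+D)}$. Choose $\beta\in(0,1)$ with $\beta(2+D/s)>2$. By (15), $\psi_\delta>0$ holds $\mu$-almost everywhere, and
$$\int\psi_\delta^{-\beta}d\mu\le\frac{(4M(\delta))^\beta}{1-\beta}.$$
Combine this with (8), (16) and the inequality $\min(1,u)\le u^\beta$. For $0<\delta\le\sqrt\Lambda$, we obtain
$$\int\mathbb P[V_n(x)>4\delta^2]\,\mu(dx)\le C\Big(\frac{M(\delta)}{n\delta^2}\Big)^\beta\le C\Big(\frac{\delta_n}\delta\Big)^{\beta(2+D/s)}.$$
For $\delta>1$ we have used $M(\delta)\le M(1)$. Since $V_n\le\Lambda$,
$$\int\mathbb EV_n(x)\,\mu(dx)\le4\delta_n^2+C\int_{\delta_n}^{\sqrt\Lambda}\delta\Big(\frac{\delta_n}\delta\Big)^{\beta(2+D/s)}d\delta\le C\delta_n^2.$$
The claim follows from (7). If $\alpha=d-1$, repeat the argument with $\delta_n=(n/\log n)^{-s/(2s+D)}$, noting that $\log(2/\delta)\le C\log n$ for $\delta\ge\delta_n$. □

**Remark 1**
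The algorithm depends on $d$ and $s$ only. It does not use $\alpha$, $A$, $L$, the support or the final sample size.

## 4. Lower bound for arbitrary local averages

**Theorem 3**
Let $\alpha<d-1$ and $A\ge A_0(d)$, and assume that $s=2$ or that $\alpha$ is an integer. For every sufficiently large $n$, there is a law $P\in\mathcal P$ under which every local average satisfies
$$MWISE[\widehat\pi]\ge c\,n^{-2s/(2s+D)}.$$
If $s=2$, the CCDF of this law is affine in $x$ and does not depend on $n$. If $\alpha$ is an integer, $S$ lies in the image of $[0,1]^\alpha$ under a map whose Lipschitz constant depends only on $d$.

One law works against all local averages, so the bound holds even for weights chosen with knowledge of $P$.

*Proof*
Let $\delta=(K/n)^{s/(2s+D)}$, where the large constant $K$ is fixed in Step 3. If $s=2$, put $a=0$ and $h=1$. If $s<2$, put $a=\alpha$ and $h=\delta^{1/s}$. In both cases, let
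$$\nu=d-1-a,\qquad\tau=\delta/h,\qquad M_l=\lfloor\tau^{-t_l}\rfloor\quad(1\le l\le\nu).$$

*Step 1: the covariate.* Let $J\subset\mathbb Z^{d-1}$ consist of the indices $j=(j',j'')$ with $j'\in\{0,\dots,\lfloor1/h\rfloor\}^a$ and $0\le j_l''<M_l$ for $1\le l\le\nu$. Let $\mu$ be uniform on the points
$$x_j:=\Big(hj',\ \delta M_1j_1'',\dots,\delta M_\nu j_\nu'',\ \frac\delta d|j''|^2\Big),\qquad j\in J.\tag{19}$$
Since $t_l\le1/2$, the last $\nu+1$ coordinates lie in $[0,h]$. The last coordinate is a $2$-Lipschitz function of the preceding $\nu$ coordinates. By (1) and (2),
$$\#J\asymp h^{-a}\tau^{-\kappa(\nu)}=\delta^{-D/s}.\tag{20}$$

We check $(A_1)$. Consider a cluster of points with the same $j'$, and a radius $\rho=h\tau^{1-m}$ with $m\in[0,1]$. The values of coordinate $a+l$ are covered by at most
$$\min\{M_l,\ 1+\delta M_l^2/\rho\}\le2\tau^{-\min\{t_l,(2t_l-m)_+\}}$$
intervals of length $\rho$. By (4) and the Lipschitz property, the cluster is covered by $C_d\tau^{-\alpha(1-m)}=C_d(h/\rho)^\alpha$ balls of radius $\rho$. This bound also holds for $\rho<\delta$, because (4) with $m=0$ shows that the cluster has at most $\tau^{-\alpha}$ points.

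If $s=2$, there is one cluster and $h=1$, so $(A_1)$ holds. If $s<2$, there are at most $(2/h)^\alpha$ clusters, which settles the radii $\rho\le h$. For $\rho>h$, use $S\subset[0,1]^\alpha\times[0,h]^{d-\alpha}$.

*Step 2: the response.* We list functions $\phi_0,\phi_1,\dots,\phi_{r_0}$ on $[0,1]^d$, each with a positive number $\eta_r$:

- the function $\phi_0=0$ and the $d$ coordinate functions, each with $\eta_r=1$;
- for $1\le l\le a$ and $\lambda\in\{h,2h,4h,\dots\}\cap(0,1]$, the functions $\lambda^s\cos(z_l/\lambda)$ and $\lambda^s\sin(z_l/\lambda)$, each with $\eta_r=\lambda^s+(h/\lambda)^{s-1}$.

We have $|\phi_r|\le\eta_r$ and $1\le\Omega:=\sum_r\eta_r\le C$. Each $\phi_r$ satisfies the inequalities of $(A_2)$ with constant $2$, since $\lambda^{s-1}\min(2,u/\lambda)\le2u^{s-1}$ for $u\ge0$.

Let $\epsilon=\min(L,1/2)$ and $Y=(Z,\dots,Z)$, where
$$\mathbb P[Z=2r|X=x]=\frac{\eta_r+\epsilon\phi_r(x)}{2\Omega},\qquad\mathbb P[Z=2r+1|X=x]=\frac{\eta_r-\epsilon\phi_r(x)}{2\Omega}.$$
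Every function $\pi(y|\cdot)$ is either a constant or a constant plus $\epsilon\phi_r/(2\Omega)$. So $(A_2)$ holds. For $s=2$ the trigonometric functions are absent, and the CCDF is affine in $x$ and independent of $n$.

For $i\in J$, define
$$H_i(z):=dz_d-2\sum_{l=1}^\nu\frac{i_l''}{M_l}z_{a+l}+\delta|i''|^2+5h^{s-1}\sum_{l=1}^a\sum_\lambda\lambda\Big(1-\cos\frac{z_l-hi_l'}\lambda\Big).$$
At $z=x_j$, the first three terms sum to $\delta|j''-i''|^2$. If $j_l'\ne i_l'$, one of the values $\lambda$ satisfies $1\le h|j_l'-i_l'|/\lambda<2$. Since $5(1-\cos1)>2$, its term is at least $\delta|j_l'-i_l'|$. Therefore
$$H_i(x_i)=0,\qquad H_i(x_j)\ge\delta|j-i|.$$
Expanding the cosines, we can write $H_i=\text{constant}+\sum_rc_{ir}\phi_r$, with $|c_{ir}|\le C\eta_r$ and $c_{i0}=1$. Set
$$T_i(Z):=\sum_rc_{ir}\mathbb 1_{\{Z\le2r\}},\qquad m_i:=\mathbb E[T_i(Z)|X=x_i].$$
Then, with constants independent of $K$,
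$$|T_i|\le C,\qquad\mathbb E[T_i(Z)|X=x_j]-m_i\ge c_1\delta|j-i|,\qquad Var[T_i(Z)|X=x_j]\ge c.\tag{21}$$
The variance bound holds because $T_i(0)-T_i(1)=1$, and each of the values $0$ and $1$ has probability $1/(2\Omega)$.

Given $X=x_i$, the value $2r$ has probability at least $\eta_r/(4\Omega)$. Moreover $\sum_rc_{ir}^2/\eta_r\le C$. For any local average, the Cauchy–Schwarz inequality thus gives
$$\int\big(\widehat\pi(y|x_i)-\pi(y|x_i)\big)^2\pi(dy|x_i)\ge cW_i^2,\qquad W_i:=\sum_kw_k(x_i)\big(T_i(Z_k)-m_i\big).\tag{22}$$

*Step 3: the risk.* Let $N_j$ be the number of observations at $x_j$. By (20), $n/\#J\asymp K\delta^{-2}$, which grows as a power of $n$. By Chernoff's bound, with probability tending to one, all the $N_j$ lie between $n/(2\#J)$ and $2n/\#J$. Condition on such covariates, and fix $i$.

For type (a), condition also on the auxiliary random element. Let $w$ be the total weight of the observations at $x_i$. The bias–variance decomposition and (21) give
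$$\mathbb EW_i^2\ge c_1^2\delta^2(1-w)^2+cw^2/N_i\ge c_K\delta^2.$$

For type (b), let $\overline T_{ij}$ be the mean of $T_i(Z_k)-m_i$ over the observations at $x_j$. These means are conditionally independent, and $W_i$ is a convex combination of them. By Hoeffding's inequality and (21),
$$\mathbb P\big[\overline T_{ij}<c_1\delta/2\text{ for some }j\ne i\big]\le\sum_{u\in\mathbb Z^{d-1}\setminus\{0\}}e^{-cK|u|^2}.$$
Fix $K$ so that this sum is at most $1/2$. By (21) and the Berry–Esseen theorem, $\mathbb P[\overline T_{ii}\ge N_i^{-1/2}]\ge c$ for large $n$. With probability at least $c/2$, we thus have $W_i\ge\min(c_1\delta/2,N_i^{-1/2})$. Again $\mathbb EW_i^2\ge c_K\delta^2$.

Averaging (22) over $i$ proves the lower bound.

*Step 4: integer dimension.* If $\alpha$ is an integer, then $t_l=2^{-\lceil l/\alpha\rceil}$, so $M_{l+\alpha}^2\le M_l$. Split the first $d-1$ coordinates of $x_j$ into consecutive blocks $x_j^{(1)},x_j^{(2)},\dots$ of length $\alpha$, padding the last block with zeros. Each block lies on a grid, and all coordinates of later blocks lie between $0$ and the mesh of that grid.

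Put $\zeta_j=\sum_b4^{-b}x_j^{(b)}\in[0,1]^\alpha$. Suppose that $x_i$ and $x_j$ first differ in block $b$, by $\Delta$ in the maximum norm. Then $|x_j-x_i|\le C_d\Delta$ and $|\zeta_j-\zeta_i|\ge\frac23\,4^{-b}\Delta$. So the map $\zeta_j\mapsto x_j$ is Lipschitz with a constant depending only on $d$. It extends coordinatewise to $[0,1]^\alpha$. □

**Remark 2**
For $s=2$, the first $\nu$ coordinates of (19) form a $\delta/(2\sqrt\nu)$-convex set. To see this, take heights $\delta|j''|^2$ and slopes $(2j_l''/M_l)_l$, both divided by $2\sqrt\nu$. This set has of order $\delta^{-\kappa(\nu)}$ points, so the exponent in Theorem 1 is sharp for $0<\alpha<\nu$.

## 5. Comparison with unrestricted estimators

### 5.1. The unrestricted rate

The following benchmark is familiar in regression. We include a proof for the present risks, using the leave-one-out leverage argument of [7].

**Proposition 3**
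For $A\ge A_0(d)$, the minimax risk over $\mathcal P$ among all estimators has order $n^{-2s/(2s+\alpha)}$, for both $R$ and $MWISE$.

*Proof*
Let $h=1/\lceil n^{1/(2s+\alpha)}\rceil$, and partition $[0,1]^d$ into cubes of side $h$. At most $Ch^{-\alpha}$ of them meet $S$. Put $X_0=x$. Let $H$ be the orthogonal projection of $\mathbb R^{n+1}$ onto the vectors $(g(X_0),\dots,g(X_n))$, with $g$ affine on each cube. It is block diagonal, with blocks of rank at most $d+1$.

Consider the estimator $\sum_{k\ge1}H_{0k}\chi_k(y)$, and let $N_0$ count the indices $k\ge0$ for which $X_k$ is in the cube of $X_0$. We have $\sum_kH_{0k}^2=H_{00}\le1$, and $\pi(y|\cdot)$ is within $Ch^s$ of a piecewise affine function. The conditional bias is therefore at most $H_{00}+Ch^s(1+\sqrt{N_0H_{00}})$, uniformly in $y$. By (6), the conditional risk is at most
$$C\big(H_{00}+h^{2s}(1+N_0H_{00})\big).$$
For an independent $X_0\sim\mu$, exchangeability gives $\mathbb EH_{00}\le Ch^{-\alpha}/n$ and $\mathbb E[N_0H_{00}]\le d+1$. This proves the upper bound.

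For the lower bound, let $\mu$ be uniform on a cubic grid $\{x_j\}$ of mesh $h$, with $\lceil h^{-\alpha/d}\rceil$ points per side. It has of order $h^{-\alpha}$ points. For $h\le\rho\le1$, its covering number is at most $C_d(1+h^{d-\alpha}\rho^{-d})\le2C_d\rho^{-\alpha}$. So $(A_1)$ holds.

Let $Y$ take the two values $(0,\dots,0)$ and $(1,\dots,1)$, with
$$\pi(0|x)=\frac12+ch^s\sum_j\varepsilon_j\varphi\Big(\frac{x-x_j}h\Big),\qquad\varepsilon_j=\pm1.$$
Here $\varphi$ is smooth, supported in $\frac13B$, and $\varphi(0)=1$. Assumption $(A_2)$ holds for small $c$. Two sample laws differing in one sign have Kullback–Leibler divergence at most $Cnh^{\alpha+2s}\le C$. Assouad's lemma [26, Theorem 2.12] then shows that every estimator misidentifies a fixed positive fraction of the signs on average. Its maximal $MWISE$ is thus at least $ch^{2s}$. □

### 5.2. The exact exponent of local averages

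Theorems 2 and 3 and Proposition 3 together give the following result.

**Corollary 1**
Let $A\ge A_0(d)$, and let $\mathcal M_n$ be the minimax risk over $\mathcal P$ among local averages, for either $R$ or $MWISE$. As $n\to\infty$:

1. If $\alpha>d-1$, then $\mathcal M_n\asymp n^{-2s/(2s+\alpha)}$.
2. If $\alpha=d-1$, then $cn^{-2s/(2s+\alpha)}\le\mathcal M_n\le C(n/\log n)^{-2s/(2s+\alpha)}$.
3. If $\alpha<d-1$, and either $s=2$ or $\alpha$ is an integer, then $\mathcal M_n\asymp n^{-2s/(2s+D)}$, with $D>\alpha$.

In each case, the recursive estimator $\pi_n$ attains the upper bound.

For $s=2$ and $\alpha\le d-1$, relation (1) gives $D=2\kappa(d-1)$. Solving the recursion in Lemma 1, we find
$$\kappa(d-1)=\begin{cases}\alpha\Big(1-\big(\frac\alpha{1+\alpha}\big)^{d-1}\Big)&\text{if }\alpha\le1,\\[2mm]\alpha-2^{-m}\big(\alpha-\frac r2\big)&\text{if }\alpha\text{ is an integer},\end{cases}$$
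where $m$ and $r$ are the quotient and remainder of $d-1$ on division by $\alpha$.

| | All estimators | $d=3$ | $d=4$ | $d=5$ | $d\to\infty$ |
|---|---|---|---|---|---|
| $\alpha=1$ | 4/5 | 8/11 | 16/23 | 32/47 | 2/3 |
| $\alpha=2$ | 2/3 | 2/3 | 8/13 | 4/7 | 1/2 |
| $\alpha=3$ | 4/7 | 4/7 | 4/7 | 8/15 | 2/5 |

Table 1. Minimax exponents of $1/n$ for $s=2$. The last four columns concern local averages.

By (4) and (1), $\kappa(u)$ increases to $\alpha$ as $u\to\infty$. Hence $D\to s\alpha$ as $d\to\infty$, and the exponent in case 3 tends to $2/(2+\alpha)$. In high ambient dimension, local averages gain almost nothing in the worst case from smoothness beyond the first derivative.

## 6. Conclusion

We have determined the minimax exponent of local averages for twice differentiable CCDFs, for every box dimension $\alpha$ and every ambient dimension $d\ge2$. For integer $\alpha$, we have done so for every smoothness in $(1,2]$. The exponent is attained by a one-pass stochastic approximation algorithm. The loss below codimension one therefore comes from averaging with probability weights, and recursion does not increase it.

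The lower bound is a worst-case statement, and its least favourable design depends on $n$. It applies only to the estimators of Definition 1. For example, replacing the signed estimator of Proposition 3 by a nearly closest distribution function in the uniform norm preserves the unrestricted rate, but takes one outside that class.

Two questions remain open. For $s<2$ and noninteger $\alpha<d-1$, we have no lower bound matching Theorem 2. At $\alpha=d-1$, a logarithmic gap separates our two bounds.
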